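# On the Power of Centralization in Finite Systems: The Mean Queue Length up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markovian model of Tsitsiklis and Xu, in which $N$ stations have load $\lambda$ and a fraction $p$ of the service capacity is directed to a longest queue. They showed that, for fixed $0<p<1$, the steady-state mean queue length grows like $\log_{1/(1-p)}\frac1{1-\lambda}$ if first $N\to\infty$ and then $\lambda\to1$.

We remove both limits. We give an explicit formula that is within a *universal additive constant* of the mean queue length, for every $N$, $p$ and $\lambda$. For fixed $0<p<1$ it yields
$$\frac1{N(1-\lambda)}+\log_{\frac1{1-p}}\min\Big\{N,\frac1{1-\lambda}\Big\}+O_p(1),$$
so the logarithmic law holds in heavy traffic exactly when $N(1-\lambda)\ln\frac1{1-\lambda}\to\infty$. We also bound the error of the fluid approximation to the queue length distribution, at a rate that is optimal in $N(1-\lambda)$ in the worst case over $p$.

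## 1 Introduction

### 1.1 Centralization in a System of Finite Size

Xu's thesis [1] and the paper of Tsitsiklis and Xu [2] show that a small central server changes the heavy-traffic growth of queues from $\frac1{1-\lambda}$ to its logarithm. That conclusion concerns infinitely many stations. It cannot hold for a fixed $N$, since even complete centralization leaves $\frac{\lambda}{N(1-\lambda)}$ tasks per station.

How large must the system be for the logarithmic law to apply? What replaces the law in smaller systems, or when $p$ is comparable to $1-\lambda$? This paper answers these questions with one non-asymptotic estimate.

### 1.2 Overview of Main Contributions

1. **Performance of the finite system.** We determine the steady-state mean queue length up to an additive constant that depends on none of $N$, $p$, $\lambda$ (Theorem 1). This gives the exact range of the logarithmic law (Corollary 2) and the crossover to the decentralized system (Corollary 3).

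2. **Accuracy of the fluid model.** The convergence theorem for steady-state distributions in [1, 2] has no rate. We show that the queue length distribution at a station is within $O\big((N(1-\lambda))^{-1/2}\big)$ of its fluid prediction in Wasserstein distance, uniformly in $p$, whenever $N(1-\lambda)\ge1$. For $p>0$ we also quantify the concentration of the empirical state (Theorem 4).

### 1.3 Related Work

The closest results are those of [1, 2]. We know of no earlier estimate for this model that is sharp jointly in its three parameters. General mean-field error bounds, such as those of Ying [3] and Gast [4], assume a smooth drift, whereas the drift here is discontinuous. The drift method of Eryilmaz and Srikant [5] gives tight heavy-traffic bounds for a fixed number of queues.

Banerjee, Budhiraja and Estevez [6] study a routing analogue, in which a few arrivals join a shortest queue. For a fixed number of servers they obtain a rank-based diffusion with independent exponential gaps. Banerjee, Budhiraja and Loeser [7] let the number of servers grow, and compute the stationary law of a modified system that pauses at ties. Product forms of this kind suggest the shape of the sum in Theorem 1. Our estimate concerns the unmodified scheduling chain, and covers regimes in which many queues are tied.

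The proof borrows three ideas. Comparison through the Poisson equation of the chain itself is Braverman's prelimit form of Stein's method [8]. Propagating inequalities through the events of a queue is a standard technique, as in Hajek [9]; our first-order inequality expresses the optimality of serving a longest queue, due to Tassiulas and Ephremides [10]. Finally, our test measures were suggested by product forms for first-come-first-served systems, surveyed by Gardner and Righter [11].

### 1.4 Organization of the Paper

Section 2 defines the model and Section 3 states the results. Section 4 develops the comparison method. Sections 5 and 6 prove Theorem 1, and Section 7 proves Theorem 4. Appendix A contains the deferred calculations.

## 2 Model and Notation

### 2.1 Model

Fix $N\ge1$, $\lambda\in(0,1)$ and $p\in[0,1]$. The vector $q\in\mathbb Z_+^N$ of queue lengths is driven by independent Poisson clocks.

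1. **Arrivals.** For each $i$, at rate $\lambda$, the state becomes $A_iq=q+e_i$.
2. **Local service.** For each $i$, at rate $1-p$, it becomes $D_iq=(q-e_i)^+$.
3. **Central service.** At rate $Np$, it becomes $Dq=D_kq$, where $k$ is a uniformly chosen longest queue.

For a symmetric function $f$, the choice of $k$ does not affect $f\circ D$. With $\partial f=f-f\circ D$, the generator is
$$\mathcal Gf=\lambda\sum_i(f\circ A_i-f)+(1-p)\sum_i(f\circ D_i-f)-Np\,\partial f. \tag{1}$$

### 2.2 System State

Let $Q$ have the stationary law $\pi$. As in [1], let $\mathbf S_i$ be the fraction of stations with at least $i$ tasks, and let $\mathbf V_i=\sum_{j\ge i}\mathbf S_j$. Thus $\mathbb E\mathbf V_1$ is the mean queue length.

The invariant state of the fluid model [1] is $\mathbf v^I_i=\sum_{j\ge i}\mathbf s^I_j$, where $\mathbf s^I_0=1$ and
$$(1-p)\,\mathbf s^I_i=(\lambda \mathbf s^I_{i-1}-p)^+,\qquad i\ge1. \tag{2}$$
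For $p=1$, we have $\mathbf s_i^I=0$ for $i\ge1$. In the finite system, the mean drift of $\mathbf V_i$ vanishes, so
$$(1-p)\,\mathbb E\mathbf S_i=\lambda\,\mathbb E\mathbf S_{i-1}-p\,\mathbb P(\max_nQ_n\ge i). \tag{3}$$

### 2.3 Notation

We write
$$\varepsilon=1-\lambda,\quad \mu=1-p,\quad \theta=\lambda-\mu=p-\varepsilon,\quad \rho=\lambda/\mu,\quad\kappa=\ln\rho,\quad L=\theta/\kappa .$$
The number $L$ is the logarithmic mean of $\lambda$ and $\mu$, and lies between them. By continuity, $L=\lambda$ if $\theta=0$, and $L=0$ if $p=1$.

Put $|q|=\sum_iq_i$ and $\bar q=|q|/N$. The integral of $f$ against a measure $\nu$ is $\nu(f)$, and $\{x\}$ is the fractional part of $x$. Differences are denoted by $f_i(q)=f(q+e_i)-f(q)$ and $f_{ij}=(f_i)_j$. The letter $C$ denotes an absolute constant that may change from line to line.

## 3 Summary of Main Results

### 3.1 Mean Queue Length and the Phase Transition

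Define
$$F=\frac{\lambda}{N(1-\lambda)}+\frac LN\sum_{k=1}^{N-1}\frac{k}{k(1-\lambda)+(N-k)p}. \tag{4}$$

**Theorem 1 (Mean Queue Length).** *There is an absolute constant $C$ such that, for all $N\ge1$, $p\in[0,1]$ and $\lambda\in(0,1)$,*
$$F-5\le\mathbb E\mathbf V_1\le F+C.$$

*Proof.* See Sections 5 and 6. ∎

The first term of $F$ is the mean queue length under complete centralization. The second is therefore the price of keeping a fraction $1-p$ of the capacity local, up to a bounded number of tasks per station.

**Corollary 2 (Range of the Logarithmic Law).** *Fix $p\in(0,1)$. Uniformly in $N$ and $\lambda$,*
$$\mathbb E\mathbf V_1=\frac1{N\varepsilon}+\log_{\frac1{1-p}}\min\Big\{N,\frac1\varepsilon\Big\}+O_p(1),$$
*and the same formula holds for $\mathbb E\max_nQ_n$. If $\varepsilon\to0$ and $N$ varies arbitrarily, then $\mathbb E\mathbf V_1\sim\log_{1/(1-p)}(1/\varepsilon)$ if and only if $N\varepsilon\ln(1/\varepsilon)\to\infty$.*

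**Corollary 3 (Vanishing Centralization).** *Let $N\to\infty$ and $\varepsilon\to0$ at any relative speed, with $p/\varepsilon\to c\in[0,\infty]$. Then*
$$\varepsilon\,\mathbb E\mathbf V_1\to\int_0^1\frac{s\,ds}{s+c(1-s)},$$
*where the integral is $0$ for $c=\infty$.*

*Proofs.* See Appendix A.4. ∎

The thesis [1] conjectures that a fraction $p(N)\to0$ leaves the $\frac1{1-\lambda}$ scaling unchanged. Corollary 3 shows that, in joint limits, $\mathbb E\mathbf V_1\sim\frac1{1-\lambda}$ holds precisely when $p=o(1-\lambda)$.

### 3.2 Distance to the Invariant State

**Theorem 4 (Rate of Convergence).** *Let $N\ge1$, $p\in[0,1]$ and $\lambda\in(0,1)$.*

*(a) We have*
$$\sum_{i\ge1}|\mathbb E\mathbf S_i-\mathbf s_i^I|=\mathbb E\mathbf V_1-\mathbf v_1^I\le\frac\lambda{N\varepsilon}+C\min\Big\{1,\frac1{\sqrt{N\varepsilon}}\Big\}.$$

*(b) If $p>0$ and $\delta=(Np\varepsilon)^{-1/2}$, then $\sup_{i\ge1}\mathbb E|\mathbf V_i-\mathbf v_i^I|\le C(\delta+\delta^2)$.*

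*(c) The error in (a) equals $\frac{\lambda}{N\varepsilon}$ for $p=1$, and is at least $\frac12\sqrt{\frac{\lambda}{N\varepsilon}}-\frac1{4N}$ for $p=\lambda$.*

*Proof.* See Section 7. ∎

The sum in (a) is the Wasserstein distance between the law of $Q_1$ and its fluid prediction. For $p>0$, part (b) recovers the steady-state convergence theorem of [1], and extends it to all sequences with $Np\varepsilon\to\infty$.

## 4 Poisson Equation and Test Measures

### 4.1 Overview of Technical Approach

If $\mathcal Gg=\pi(f)-f$, then $\pi(f)-\nu(f)=\nu(\mathcal Gg)$ for a probability measure $\nu$. We prove inequalities between the differences of $g$, and construct explicit measures for which these inequalities determine the sign of $\nu(\mathcal Gg)$. This gives the lower bound, and an upper bound with error $O(1/p)$. To make the error universal, we apply the comparison a second time, to $\partial g$ and at a slightly smaller arrival rate.

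We begin with two preliminaries. Let $W(q)=\sum_ir^{q_i}$, where $1<r<1/\lambda$. Since $N\partial W\ge\sum_i(W-W\circ D_i)$,
$$\mathcal GW\le-(r-1)(r^{-1}-\lambda)W+N .$$
For an irreducible chain, such a drift bound implies $|P_tf-\pi(f)|\le c_1We^{-c_2t}$ whenever $|f|\le W$, where $P_t$ is the semigroup and $c_1,c_2>0$ [12]. Hence, for $f$ of polynomial growth,
$$g=\int_0^\infty(P_tf-\pi(f))\,dt$$
solves $\mathcal Gg=\pi(f)-f$. It is *subexponential*, meaning that it is $O(r^{|q|})$ for every $r>1$. We call $g$ the *Poisson solution* for $f$.

The drift bound is uniform in $p$. By tightness, uniform integrability and uniqueness of $\pi$, the value $\pi(f)$ is continuous in $p$. So are $F$ and $\mathbf v^I$. **In the proofs of Theorems 1 and 4(a, b) we may therefore assume that $0<p<1$ and $\theta\ne0$.**

### 4.2 Properties of the Poisson Solution

Consider the following properties of a symmetric function $f$.

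- **(P1)** $f_j\ge0$ for all $j$, and $f_l(q)\ge f_j(q)$ whenever $q_l>q_j$.
- **(P2)** $f_{ii}\ge f_{ij}\ge0$ for all $i,j$.
- **(P3)** $f_{il}(q)\ge f_{ij}(q)$ whenever $i,j,l$ are distinct and $q_l>q_j$.

By symmetry, the comparisons in (P1) and (P3) are equalities when $q_l=q_j$. Property (P1) implies
$$0\le f-f\circ D_i\le\partial f. \tag{5}$$
Indeed, if $q_i>0$ and $k\ne i$ is a longest queue, apply (P1) at $q-e_i-e_k$. We also record that, for $q\neq0$,
$$(f\circ D)_i(q)=f_i(q-e_k), \tag{6}$$
where $k$ is any longest queue, except that $k=i$ if $i$ is longest.

**Lemma 5.** *Let $f$ be symmetric, with polynomial growth. If $f$ satisfies (P1), so does its Poisson solution. If $f$ satisfies (P1)–(P3), so does its Poisson solution.*

*Proof.* See Appendix A.1. ∎

**Lemma 6.** *Let $g$ be the Poisson solution for $f(q)=|q|$, and let $u=\partial g$. Then $u\ge0$, $u$ satisfies (P1), and $\mathcal Gu\ge-1$.*

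*Proof.* By Lemma 5, $g$ satisfies (P1)–(P3), so $u\ge0$. We have $u_i(0)=g_i(0)\ge0$. For $q\ne0$, (6) gives $u_i(q)=g_{ki}(q-e_k)\ge0$. Suppose that $q_l>q_j$. If $l$ is longest, take $k=l$ and use (P2); otherwise use (P3). In both cases $u_l(q)\ge u_j(q)$.

Let $k$ be a longest queue of $q$. By (5),
$$g(DD_iq)\le g(D_kD_iq)=g(D_iDq).$$
Likewise $g(DA_iq)\le g(D_kA_iq)=g(A_iDq)$ if $q\ne0$. For $q=0$, we have $g(DA_iq)\le g(A_iDq)$ by monotonicity. Summing over the events in (1) gives $\mathcal G(g\circ D)\le(\mathcal Gg)\circ D$. Thus $\mathcal Gu\ge\partial(\mathcal Gg)=-\partial f\ge-1$. ∎

### 4.3 A Comparison Inequality

For $\psi:\mathbb Z^N\to\mathbb R$, put
$$\langle\psi,f\rangle=\sum_{q\in\mathbb Z_+^N}\rho^{|q|}\psi(q)f(q),\qquad \mathcal H\psi=\mu\sum_i\big(\psi(\cdot-e_i)-\psi\big).$$
Shifting the summation index in the arrival terms of (1) gives
$$\langle\psi,\mathcal Gf\rangle=\mu\sum_i\big\langle\psi(\cdot-e_i)-\psi,\ f-f\circ D_i\big\rangle-Np\langle\psi,\partial f\rangle, \tag{7}$$
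provided that the sums converge absolutely. There is no boundary term, because $f-f\circ D_i$ vanishes when $q_i=0$. If $\psi$ is nonincreasing in each coordinate and $f$ satisfies (P1), then (5) yields
$$\langle\psi,\mathcal Gf\rangle\le\langle(\mathcal H-Np)\psi,\partial f\rangle. \tag{8}$$

Call $\psi$ a *cutoff* if it is nonnegative, bounded and nonincreasing, and decays faster than every exponential as $|q|\to+\infty$. Let $\Pi(t)$ be a vector of $N$ independent Poisson processes of rate $\mu$. The inverse of $Np-\mathcal H$ on bounded functions is
$$\mathcal R\psi=\int_0^\infty e^{-Npt}\,\mathbb E\,\psi(\cdot-\Pi(t))\,dt .$$

**Lemma 7.** *If $\psi$ is a cutoff, and $f$ is symmetric, subexponential and satisfies (P1), then*
$$\langle\psi,\partial f\rangle\le-\langle\mathcal R\psi,\mathcal Gf\rangle.$$

*Proof.* At an independent exponential time of rate $Np$, the total $|\Pi|$ is at least $n$ with probability $\mu^n$. Hence $\rho^{|q|}\mathcal R\psi(q)=O(\lambda^{|q|})$, and all sums converge. Apply (8) to the nonincreasing function $\mathcal R\psi$. ∎

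### 4.4 An Explicit Family of Measures

For $x>0$, let $\xi_x$ have density proportional to $\rho^s$ on $[0,x]$. Define
$$z(x)=\frac{\rho^x-1}{\rho-1},\qquad h=\frac{z'}z,\qquad\phi(x)=\mathbb E\xi_x=\frac{xh(x)-1}\kappa,\qquad b=\phi(1)=\frac{\lambda-L}\theta\in(0,1).$$
Both $\xi_x$ and $x-\xi_x$ increase stochastically with $x$, so $\phi$ is nondecreasing and 1-Lipschitz. Direct calculation gives
$$Lh(x)=\frac{\mu\rho^x}{z(x)}=\theta+\frac\mu{z(x)},\qquad h'=-h(h-\kappa)<0. \tag{9}$$
Set $x_*=\log_\rho(p/\varepsilon)$ and $h_*=h(x_*)=p/L$. The solution of (2) is $\mathbf s_i^I=(1-z(i)/z(x_*))^+$. Thus *the invariant state is the law of $\lfloor\xi_{x_*}\rfloor$.*

For $x\ge0$, let $K_1,\dots,K_N$ be independent, each equal to $\lfloor x\rfloor$ with probability $z(\{x\})$ and to $\lfloor x\rfloor-1$ otherwise. Define the cutoff
$$\psi_x(q)=\mathbb P(K_i\ge q_i\text{ for all }i).$$
For $y\ge x$ with $y>0$, let $\gamma_{x,y}$ be the product measure on $\mathbb Z_+^N$ with marginal
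$$j\mapsto\frac{\rho^j}{z(y)}\,\mathbb P\Big(K_1+\Pi_1\Big(\frac{y-x}L\Big)\ge j\Big),$$
where $\Pi$ is independent of $K$. Finally, let
$$\eta(x)=\frac1\kappa\Big(\frac{1-\rho^{-\{x\}}}{1-\rho^{-1}}-\{x\}\Big).$$
This function is continuous and vanishes at the integers. Between consecutive integers it is concave, with slope decreasing from $b$ to $b-1$. It is therefore nonnegative and 1-Lipschitz.

**Lemma 8.** *The measure $\gamma_{x,y}$ is a probability measure. It increases stochastically with $y$, and its marginal dominates the law of $\lfloor\xi_y\rfloor$, with equality if $x=y$. Moreover,*
$$\gamma_{x,y}(\bar q)=\phi(y)-b+h(y)\big(\eta(x)+b(y-x)\big),\qquad h(y)\eta(x)\le b. \tag{10}$$

*Proof.* Let $Y=K_1+\Pi_1((y-x)/L)+1$. Using $\lambda/L=1+\kappa b$, we find
$$\mathbb E\rho^Y=\rho^y,\qquad\mathbb E[Y\rho^Y]=\rho^y\big(y+\kappa\eta(x)+\kappa b(y-x)\big).$$
The total mass and the mean follow from
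$$\sum_{0\le j<Y}\rho^j=z(Y),\qquad\sum_{0\le j<Y}j\rho^j=\frac{Y\rho^Y-\rho z(Y)}{\rho-1}.$$
The marginal gives mass at most $\min\{1,z(j)/z(y)\}$ to $[0,j)$, with equality if $x=y$. This proves the domination.

The tail function $\bar G$ of $Y$ is log-concave, so $\bar G(j-n)/\bar G(j)$ is nondecreasing in $j$ for $n\ge0$. Adding an independent Poisson variable to $Y$ therefore increases the marginal in likelihood ratio order. This proves the monotonicity in $y$.

Finally, for $x>0$, the inequality $\gamma_{x,x}(\bar q)\le\phi(x)$ gives $h(x)\eta(x)\le b$. The last claim follows because $h$ decreases and $\eta(0)=0$. ∎

We will randomize the level $y$. For real $n>0$, let $X_n$ have density
$$\omega_n(y)\propto e^{-nh_*y}z(y)^n,\qquad y>0.$$
Then $(\ln\omega_n)'=n(h-h_*)$, so $\omega_n$ is log-concave with mode $x_*$. Put $\Phi(n)=\mathbb E\phi(X_n)$.

**Lemma 9.** *We have*
$$\Phi(N)=\frac{h_*\mathbb EX_N-1-1/N}{\kappa}=F-\frac{\lambda-L}{N\varepsilon},\qquad \Phi(N)\le\phi(x_*)+\frac L{N\varepsilon},\qquad \Phi(NL/\lambda)\ge F-1.$$

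*Proof.* See Appendix A.2. ∎

Write $X=X_N$, $a=Nh_*$ and $\omega(y)=\omega_N(y)=e^{-ay}z(y)^N/Z$. For the cutoff $\psi=\mathbb E\psi_x(\cdot-\Pi((y-x)/L))$,
$$\langle\psi,f\rangle=z(y)^N\gamma_{x,y}(f),\qquad \frac{Le^{-ay}}{Z}\langle\mathcal R\psi,f\rangle=\mathbb E[\gamma_{x,X}(f);X\ge y]. \tag{11}$$
Let $f$ be symmetric, of polynomial growth, and satisfy (P1), and let $g$ be its Poisson solution. Lemmas 5 and 7 give, for $0\le x\le y$,
$$0\le L\,\omega(y)\,\gamma_{x,y}(\partial g)\le\mathbb E\big[\gamma_{x,X}(f)-\pi(f);\,X\ge y\big]. \tag{12}$$
The middle term is read as $0$ when $y=0$.

## 5 Lower Bound on the Mean Queue Length

In this section and the next, $g$ and $u$ are as in Lemma 6.

**Proposition 10.** $\mathbb E\mathbf V_1\ge F-5$.

*Proof.* For an integer $B\ge0$, let $\ell=\lfloor B/N\rfloor$ and choose $c\in\{\ell,\ell+1\}^N$ with $|c|=B$. Let $\nu_B$ be the probability measure proportional to $\rho^{|q|}\mathbf 1\{q\le c\}$, and let $U_B=\nu_B(u)$. Obtain $\nu_B^i$ from $\nu_B$ by overwriting coordinate $i$ with $c_i+1$. Queue $i$ is longest under $\nu_B^i$, so (7) and (9) give
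$$\nu_B(\mathcal Gg)=L\sum_ih(c_i+1)\,\nu_B^i(u)-NpU_B .$$

Fix $j$ with $c_j=\ell$. We claim that $\nu_B^i(u)\ge\nu_B^j(u)$ for every $i$. If $c_i=\ell$, symmetry gives equality. Suppose that $c_i=\ell+1$, and let $Y_m$ have law proportional to $\rho^s$ on $\{0,\dots,m\}$. Up to order, coordinates $i$ and $j$ are $(\ell+2,Y_\ell)$ under $\nu_B^i$, and $(\ell+1,Y_{\ell+1})$ under $\nu_B^j$. The remaining coordinates are independent of these and have the same law under both measures. By (P1) for $u$,
$$u(\ell+2,Y_\ell,\dots)\ge u(\ell+1,Y_\ell+1,\dots).$$
Since $Y_\ell+1$ is distributed as $Y_{\ell+1}$ conditioned to be positive, it dominates $Y_{\ell+1}$. The claim follows.

Up to a permutation of coordinates, $\nu_{B+1}=(1-\beta)\nu_B+\beta\nu_B^j$, where $\beta=Lh(\ell+2)/\lambda$. As $h(c_i+1)\ge h(\ell+2)$ and $u\ge0$, we obtain
$$\mathbb E\mathbf V_1-\nu_B(\bar q)=\frac{\nu_B(\mathcal Gg)}N\ge\lambda(U_{B+1}-U_B)+L\big(h(\ell+2)-h_*\big)U_B. \tag{13}$$

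Take $n=NL/\lambda$ and $B=B(y)=\lfloor N(y-3)\rfloor$. Integrate (13) against $\omega_n$ over $y\ge3$. Since $U_0=0$, the right side becomes
$$\int_3^\infty\Big[\lambda\omega_n\big(y-\tfrac1N\big)-\lambda\omega_n(y)+L\big(h(\ell+2)-h_*\big)\omega_n(y)\Big]U_{B(y)}\,dy.$$
Here $\ell+2=\lfloor y\rfloor-1\le y-1/N$. Consequently,
$$\frac{\omega_n(y-1/N)}{\omega_n(y)}=\exp\Big(-n\int_{y-1/N}^y(h-h_*)\Big)\ge1-\frac L\lambda\big(h(\ell+2)-h_*\big),$$
and the integrand is nonnegative. Also, $\nu_{B(y)}(\bar q)\ge\phi(\ell+1)-1\ge\phi(y)-4$. Therefore
$$\mathbb E\mathbf V_1\ge\mathbb E[\phi(X_n)\mid X_n\ge3]-4\ge\Phi(n)-4\ge F-5.\qquad∎$$

## 6 Upper Bound on the Mean Queue Length

### 6.1 A First Estimate

For $0\le x\le y$, define
$$m(x,y)=\mathbb E[\gamma_{x,X}(\bar q)\mid X\ge y],\qquad R(y)=\mathbb E[X-y\mid X\ge y],\qquad\Delta(y)=y+R(y)-\mathbb EX.$$
Integration by parts, using $\omega'=N(h-h_*)\omega$, shows that
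$$\mathbb E[h(X)\mid X\ge y]\le h_*,\qquad\mathbb E[(X-x)h(X)\mid X\ge y]\le h_*\big(y-x+R(y)\big). \tag{14}$$
Since $s-\phi(s)$ is nondecreasing, $\mathbb E[\phi(X)\mid X\ge y]\le\Phi(N)+\Delta(y)$. Thus (10) and (12) give
$$\mathbb E\mathbf V_1\le m(x,y)\le\Phi(N)+\Delta(y)+bh_*\big(y-x+R(y)\big)+\min\{0,h_*\eta(x)-b\}. \tag{15}$$

Taking $x=y=0$ and using Lemma 9, we get
$$\mathbb E\mathbf V_1\le\frac\lambda L\Phi(N)+1=F+1+\frac{b\theta}N\sum_{k<N}\frac k{k\varepsilon+(N-k)p}\le F+1+\frac{\theta^+}\varepsilon .$$
This proves Theorem 1 when $\theta\le\varepsilon$. For $N=1$ we have $\mathbb E\mathbf V_1=F$.

Assume from now on that $\theta>\varepsilon$ and $N\ge2$. Then $\lambda>1/2$, $p<2\theta$ and $h_*<2\kappa$. Define $\alpha$ and $x_1$ by
$$\alpha=\frac{N\varepsilon}\theta,\qquad e^{\kappa x_1}=1+\frac{2N}{\alpha+1}.$$

**Lemma 11.** *For $y\ge x_1$, we have $\omega(y)\ge\frac{\kappa\alpha}5\mathbb P(X\ge y)$ and $\kappa R(y)\le\frac1\alpha+8$. Moreover,*
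$$\kappa\,\mathbb E(X-x_1)\ge\frac1\alpha-1,\qquad\mathbb Ee^{-\kappa(X-x_1)/2}\le\frac{3\alpha}{\alpha+1}.$$

*Proof.* See Appendix A.3. ∎

For $y\ge x_1$, the lemma gives $\Delta(y)\le y-x_1+9/\kappa$ and
$$\Phi(N)+bh_*R(y)\le\Phi(N)+\frac{b(\theta+\varepsilon)}{N\varepsilon}+16\le F+17. \tag{16}$$
Hence, for $0\le x\le x_1\le y$,
$$m(x,y)\le F+17+9/\kappa+(1+2\kappa)(y-x). \tag{17}$$
The choice $x=y=x_1$ proves Theorem 1 when $\kappa\ge1$.

For the rest of this section, assume also that $\kappa<1$. Then $L\ge\mu\ge1/(2e)$. Combining (12), (17), Proposition 10 and the lower bound on $\omega(y)$, we obtain
$$\gamma_{x,y}(u)\le\frac{CN}{\kappa^2\alpha}\Big(1+\kappa\big(\max\{y,x_1\}-x\big)\Big),\qquad 0\le x\le x_1,\quad y>x. \tag{18}$$
This follows directly for $y\ge x_1$. For smaller $y$, it follows from the monotonicity in Lemma 8.

### 6.2 Second Differences of the Poisson Solution

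The term $9/\kappa$ in (17) comes from discarding the levels below $x_1$. To retain them, we must control $w=\partial u\ge0$. Define
$$\tau_x=\mu\psi_x+\mathcal H\psi_x,\qquad J(x)=\frac{e^{-ax}}Z\langle\tau_x,w\rangle .$$
In terms of the variables $K_i$ that define $\psi_x$,
$$\tau_x(q)=\mu\,\mathbb P\Big(\sum_i(q_i-K_i)^+\le1\Big).$$
Thus $\tau_x$ is a cutoff, it is supported on $|q|\le Nx+1$, and $\tau_x\le\mu\psi_{x+1}$.

**Proposition 12.** *For $0\le x\le x_1$, we have $J(x)\le C(1+a)e^{-\kappa(x_1-x)/4}$.*

*Proof.* Let $\lambda'=\lambda e^{-\kappa/N}$. Write $\mathcal G'$ and $\langle\cdot,\cdot\rangle'$ for the generator and pairing with $\lambda'$ in place of $\lambda$, so that
$$\langle\psi,f\rangle'=\langle\psi,e^{-\kappa\bar q}f\rangle.$$
The functions $u$, $\psi_x$ and $\tau_x$ are kept unchanged. The operators $\mathcal H$ and $\mathcal R$ do not depend on the arrival rate. By Lemma 6,
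$$-\mathcal G'u\le1+(\lambda-\lambda')\sum_iu_i,$$
and the right side is positive.

Let $\Psi=\mathcal R\psi_x$. Then $0\le\mathcal R\tau_x=(\mu+Np)\Psi-\psi_x\le(1+a)\Psi$. Applying Lemma 7 to $u$, at arrival rate $\lambda'$, gives
$$\langle\tau_x,w\rangle\le e^{\kappa x+1}\langle\tau_x,w\rangle'\le e^{\kappa x+1}(1+a)\Big\langle\Psi,\,1+(\lambda-\lambda')\sum_iu_i\Big\rangle'. \tag{19}$$

Since $\mu\sum_i\Psi(\cdot-e_i)=N\Psi-\psi_x$ and $u\ge0$, a shift of the summation index yields
$$\lambda'\sum_i\langle\Psi,u\circ A_i\rangle'\le N\langle\Psi,u\rangle'.$$
Using $1-\lambda'\le\varepsilon+\kappa/N\le\kappa(\alpha+1)/N$, we deduce that
$$(\lambda-\lambda')\Big\langle\Psi,\sum_iu_i\Big\rangle'\le N(e^{\kappa/N}-1)(1-\lambda')\langle\Psi,u\rangle'\le\frac{2\kappa^2(\alpha+1)}N\langle\Psi,u\rangle'.$$
Insert this in (19) and use (11) with $y=x$:
$$J(x)\le C(1+a)e^{\kappa x}\,\mathbb E\Big[\gamma_{x,X}\Big(e^{-\kappa\bar q}\Big(1+\frac{\kappa^2(\alpha+1)}Nu\Big)\Big);X\ge x\Big].$$

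Under a product measure, a nondecreasing and a nonincreasing function have nonpositive covariance (Harris's inequality). Therefore
$$\gamma_{x,y}(e^{-\kappa\bar q}u)\le\gamma_{x,y}(e^{-\kappa\bar q})\,\gamma_{x,y}(u).$$
By Lemma 8, each coordinate under $\gamma_{x,y}$ dominates $\xi_y-1$. Also, $y-\xi_y$ is dominated by an exponential variable of rate $\kappa$. Since $N\ge2$,
$$\gamma_{x,y}(e^{-\kappa\bar q})\le e^{\kappa-\kappa y}(1-1/N)^{-N}\le Ce^{-\kappa y}.$$
Together with (18), these estimates give
$$\begin{aligned}J(x)&\le C(1+a)\frac{\alpha+1}\alpha\,\mathbb E\Big[e^{-\kappa(X-x)}\big(1+\kappa(X-x)+\kappa(x_1-x)\big);X\ge x\Big]\\&\le C(1+a)\frac{\alpha+1}\alpha\,e^{\kappa(x_1-x)/4}\,\mathbb Ee^{-\kappa(X-x)/2}.\end{aligned}$$
The last bound in Lemma 11 completes the proof. ∎

### 6.3 Proof of Theorem 1

Let $x>0$ be a noninteger, and let $\ell=\lfloor x\rfloor$. The measure $\rho^{|q|}\psi_x(q)$ is a product of $N$ copies of a measure $\zeta_x$ on $\{0,\dots,\ell\}$. The derivative of $\zeta_x$ in $x$ is a point mass of size $z'(x)$ at $\ell$.

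The measure $\mu\rho^{|q|}(\psi_x(q-e_i)-\psi_x(q))$ is the same product, with the $i$th factor replaced by a measure of mass $\mu\rho^x=Lz'(x)$ on $\{\ell,\ell+1\}$. When $q_i=\ell+1$, queue $i$ is longest, and $u(q)=u(q-e_i)+w(q)$. As $w\ge0$, it follows that
$$\langle\mathcal H\psi_x,u\rangle\le L\frac d{dx}\langle\psi_x,u\rangle+\langle\mathcal H\psi_x,w\rangle .$$
By (8) and $Np=La$,
$$e^{-ax}\langle\psi_x,\mathcal Gg\rangle\le L\frac d{dx}\big(e^{-ax}\langle\psi_x,u\rangle\big)+e^{-ax}\langle\mathcal H\psi_x,w\rangle .$$

The function $\langle\psi_x,u\rangle$ is continuous in $x$ and vanishes at $0$. Integrate over $[0,x_1]$ and divide by $Z$. The boundary term is $L\omega(x_1)\gamma_{x_1,x_1}(u)$, which we bound by (12). The result is
$$\mathbb E\,\gamma_{\min\{X,x_1\},X}(\mathcal Gg)\le\Lambda,\qquad\text{where}\quad\Lambda=\frac1Z\int_0^{x_1}e^{-ax}\langle\mathcal H\psi_x,w\rangle\,dx.$$
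Since $\mathcal Gg=N(\mathbb E\mathbf V_1-\bar q)$, equations (10), (14) and (16) imply
$$\mathbb E\mathbf V_1\le\Phi(N)+bh_*R(x_1)+\Lambda/N\le F+17+\Lambda/N .$$

Set $\tau_x=0$ for $x<0$. Then $\mathcal H\psi_x=\tau_x-\mu\psi_x\le\tau_x-\tau_{x-1}$, so Proposition 12 gives
$$\Lambda\le(1-e^{-a})\int_0^{x_1}J(x)\,dx+\int_{x_1-1}^{x_1}J(x)\,dx\le C(1+a)\Big(\frac{\min\{1,a\}}\kappa+1\Big).$$
Finally, $(1+a)\min\{1,a\}\le2a$ and $a\le2N\kappa\le2N$. Hence $\Lambda\le CN$. Together with Proposition 10, this proves Theorem 1. ∎

## 7 Convergence of Steady-State Distributions

### 7.1 Fluctuations of the Level

Let $\sigma=L/\sqrt{Np\varepsilon}$, $R_*=R(x_*)$ and $d_0=N\min\{p,\varepsilon\}/(2L)$. For $s\ge0$, put $d(s)=N(h_*-h(x_*+s))$.

By (9), $d$ increases from $0$, and $d'\ge1/(4\sigma^2)$ as long as $d\le d_0$. Thus $d(s)\ge\min\{s/(4\sigma^2),d_0\}$, which implies
$$s\le2\sigma\sqrt{s\,d(s)}+s\,d(s)/d_0.$$
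Integration by parts gives $\mathbb E[(X-x_*)\,d(X-x_*)\mid X\ge x_*]=1$. By Jensen's inequality,
$$R_*\le2\sigma+\frac1{d_0},\qquad h_*R_*\le2\sqrt{\frac p{N\varepsilon}}+\frac2{N\varepsilon}. \tag{20}$$

Next, $(\ln\omega)''$ is at most $-\sigma^{-2}$ to the left of $x_*$, and at least $-\sigma^{-2}$ to the right. These facts give, respectively,
$$\omega(x_*-s)\le\omega(x_*)e^{-s^2/(2\sigma^2)},\qquad\omega(x_*)\sigma\le1.$$
A log-concave density has a nondecreasing hazard rate, so also $\omega(x_*)R_*\le1$.

For $t\ge1$, let $x=(x_*-t\sigma)^+$. Then $R(x)\le t\sigma+R_*$, and
$$\Delta(x)=\mathbb P(X<x)R(x)+\mathbb E(x-X)^+\le\omega(x_*)\sigma e^{-t^2/2}\Big(\frac{t\sigma+R_*}t+\sigma\Big)\le3\sigma e^{-t^2/2}. \tag{21}$$

### 7.2 Proof of Theorem 4

**Part (a).** Induction in (2) and (3) gives $\mathbb E\mathbf S_i\ge\mathbf s_i^I$ for all $i$. This proves the equality.

By Lemma 9,
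$$F\le\phi(x_*)+\frac\lambda{N\varepsilon}\le\mathbf v_1^I+1+\frac\lambda{N\varepsilon}.$$
So Theorem 1 settles the case $N\varepsilon\le1$.

Suppose that $N\varepsilon>1$. By (10), $\mathbf v_1^I=\phi(x_*)-b+h_*\eta(x_*)$. Apply (15) with $x=y=(x_*-t\sigma)^+$. Lemma 9, the Lipschitz property of $\eta$, and (21) give
$$\mathbb E\mathbf V_1-\mathbf v_1^I\le\frac1{N\varepsilon}+3\sigma e^{-t^2/2}+h_*(2t\sigma+R_*).$$
Choose $t^2=\ln(e/p)$. Since $p\ln(e/p)\le1$, both $\sigma e^{-t^2/2}$ and $h_*t\sigma$ are at most $(N\varepsilon)^{-1/2}$. With (20), this proves (a).

**Part (b).** Let $Y$ have law $\mathbb E[\gamma_{x_*,X}\mid X\ge x_*]$, and let $Y^I$ have law $\gamma_{x_*,x_*}$. By Lemma 8, we can couple them so that $Y\ge Y^I$. By (10) and (14),
$$\mathbb E(\bar Y-\bar Y^I)\le(1+h_*)R_*.$$
The function $(\mathbf V_i-\mathbf v_i^I)^+$ of the queue length vector satisfies (P1). Hence (12) gives
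$$\mathbb E(\mathbf V_i-\mathbf v_i^I)^+\le\mathbb E\big(\mathbf V_i(Y^I)-\mathbf v_i^I\big)^++(1+h_*)R_*.$$

The variable $\mathbf V_i(Y^I)$ has mean $\mathbf v_i^I$ and is an average of $N$ independent variables in $[0,x_*]$. The logarithmic mean dominates the geometric mean, so
$$x_*=L\,\frac{\ln p-\ln\varepsilon}{p-\varepsilon}\le\frac1{\sqrt{p\varepsilon}}.$$
The first term on the right is therefore at most $\delta$. The second is at most $4(\delta+\delta^2)$, by (20). Finally, $\mathbb E\mathbf V_i\ge\mathbf v_i^I$ implies $\mathbb E|\mathbf V_i-\mathbf v_i^I|\le2\,\mathbb E(\mathbf V_i-\mathbf v_i^I)^+$.

**Part (c).** In both cases $\mathbf v_1^I=0$. For $p=1$, the total $|Q|$ is an $M/M/1$ queue with load $\lambda$.

Let $p=\lambda$, and put $s=\mathbb E|Q|$. In a nonempty state, the departure rate lies between $N\lambda$ and $N\lambda+\varepsilon|q|$. Balance across levels shows that $\mathbb P(|Q|=j)$ is nonincreasing in $j$. Balance of the total flow gives $N\lambda\,\mathbb P(|Q|=0)\le\varepsilon s$. By Markov's inequality,
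$$\frac12\le\mathbb P(|Q|\le2s)\le(2s+1)\frac{\varepsilon s}{N\lambda}.$$
Thus $s\ge\frac12\sqrt{N\lambda/\varepsilon}-\frac14$. ∎

## 8 Conclusions and Future Work

Formula (4) gives the mean queue length of the partially centralized system, up to a bounded error, over its entire parameter range. For fixed $0<p<1$, the logarithmic law requires $N$ to be much larger than $1/(\varepsilon\ln(1/\varepsilon))$. In large, heavily loaded systems, centralization begins to affect the leading order when $p$ is comparable to $\varepsilon$.

We have not optimized the constant in Theorem 1, or identified the limit of the bounded remainder when $N\varepsilon$ is held fixed. The proof uses Poisson clocks and symmetric stations. Extensions to general service times, or to the routing model of [6, 7], would need new comparison measures.

## Appendix A: Additional Proofs

### A.1 Proof of Lemma 5

The properties are preserved by nonnegative linear combinations, addition of constants, and pointwise limits. By uniformization, it suffices to check their inequalities for $G=f\circ A_k$, $G=f\circ D_k$ and $G=f\circ D$. Summing over $k$ restores symmetry. Throughout, if $q_l>q_j$, then a single event leaves coordinate $l$ at least as large as coordinate $j$.

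**Arrivals.** The differences of $G$ at $q$ are those of $f$ at $q+e_k$.

**Local service.** The differences of $G$ at $q$ are those of $f$ at $D_kq$, unless $q_k=0$ and $k$ is one of the indices. In that case,
$$G_k(q)=0,\qquad G_{ik}(q)=0\quad(i\ne k),\qquad G_{kk}(q)=f_k(q)\ge0.$$
Since $q_l>q_j$ excludes $k=l$, all inequalities are preserved.

**Central service.** At $q=0$, all first differences vanish and all second differences equal $f_1(0)\ge0$.

Let $q\ne0$ and $M=\max_iq_i$. Property (P1) follows from (6), taking $k=l$ if $q_l=M$. Thus the preservation of (P1) uses only (P1).

For second differences, let $k$ be a longest queue, chosen in $\{i,j\}$ if possible. Then $k$ is longest in each of $q$, $q+e_i$, $q+e_j$ and $q+e_i+e_j$, so that $G_{ij}(q)=f_{ij}(q-e_k)$, with two exceptions. In these, symmetry gives:

- if $i\ne j$ and $q_i=q_j=M$, then $G_{ij}(q)=f(q+e_i)-2f(q)+f(q-e_i)=f_{ii}(q-e_i)$;
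- if $i=j$ and $q_i=M-1$, then $G_{ii}(q)=f(q+e_i)-2f(q)+f(q-e_k)=f_{ik}(q-e_k)$.

All second differences are therefore nonnegative. It remains to check the comparisons.

Suppose that $q_i=M$, and evaluate differences of $f$ at $q-e_i$. Then $G_{ij}=f_{ii}$ if $q_j=M$, and $G_{ij}=f_{ij}$ otherwise. Both (P2) and (P3) follow.

Suppose that $q_i<M$. For (P3), take $k=l$ if $q_l=M$; both sides are then the corresponding differences of $f$ at $q-e_k$. For (P2), let $j\ne i$ and take $k=j$ if $q_j=M$. Evaluating at $q-e_k$, we have $G_{ij}=f_{ij}$, while $G_{ii}$ is $f_{ii}$ or $f_{ik}$. The first dominates $f_{ij}$ by (P2). So does the second, because either $k=j$, or $q_k-1\ge q_j$ and (P3) applies. ∎

### A.2 Proof of Lemma 9

Integration by parts gives $\mathbb E[X_nh(X_n)]=h_*\mathbb EX_n-1/n$. Hence
$$\kappa\Phi(n)=h_*\mathbb EX_n-1-1/n.$$
The variable $e^{-|\kappa|X_n}$ has law $\mathrm{Beta}(n\min\{p,\varepsilon\}/|\theta|,\,n+1)$. For a $\mathrm{Beta}(c,d)$ variable $Y$,
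$$-\mathbb E\ln Y=\int_0^\infty\frac{e^{-ct}-e^{-(c+d)t}}{1-e^{-t}}\,dt.$$
Substituting $t=|\theta|s/n$, we obtain, for either sign of $\theta$,
$$\kappa\Phi(n)=p\int_0^\infty\frac{e^{-\varepsilon s}-e^{-ps}}{\theta s}\,\chi\Big(\frac{\theta s}n\Big)ds-1,\qquad\chi(t)=\frac t{1-e^{-t}}.$$
For $n=N$, the integrand is $\frac1N\sum_{j=0}^{N-1}e^{-(\varepsilon+j\theta/N)s}$. Therefore
$$\Phi(N)=\frac LN\sum_{k=1}^N\frac k{k\varepsilon+(N-k)p}=F-\frac{\lambda-L}{N\varepsilon}.$$
As $n\to\infty$, Frullani's integral gives $\Phi(n)\to\phi(x_*)$.

The function $\chi$ is increasing and satisfies $\chi(t)-\chi(-t)=t$. Thus $0\le\chi'\le1$, and
$$\frac{d\Phi}{d(1/n)}=\frac p\kappa\int_0^\infty(e^{-\varepsilon s}-e^{-ps})\,\chi'\Big(\frac{\theta s}n\Big)ds\in\Big[0,\frac L\varepsilon\Big]. \tag{22}$$
This proves $\Phi(N)\le\phi(x_*)+L/(N\varepsilon)$.

Let $n_0=NL/\lambda$, so that $F=\Phi(N)+(\frac1{n_0}-\frac1N)\frac L\varepsilon$. If $\theta<0$, then $n_0>N$, and (22) gives $\Phi(n_0)\ge F$.

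If $\theta>0$, then $n_0<N$. We have $e^{-\varepsilon s}-e^{-ps}\le\theta/p$ and $\int_0^\infty(1-\chi')=1$. So, for $n\le N$, the derivative in (22) is at least $L/\varepsilon-N/\kappa$. Hence
$$F-\Phi(n_0)\le\Big(\frac1{n_0}-\frac1N\Big)\frac N\kappa=b\le1.\qquad∎$$

### A.3 Proof of Lemma 11

Here $\omega(y)\propto e^{-\alpha\kappa y}(1-e^{-\kappa y})^N$. Given $X\ge y\ge x_1$, the variable $T=\kappa(X-y)$ has density $c\,e^{-\alpha t}G(t)$, where $G(0)=1$ and
$$0\le\frac{G'(t)}{G(t)}=\frac N{e^{\kappa y+t}-1}\le\frac{\alpha+1}2e^{-t}.$$
The first two assertions say that $c\ge\alpha/5$ and $\mathbb ET\le1/\alpha+8$.

If $\alpha\ge2$, then $G'/G\le3\alpha/4$. So $T$ is dominated in likelihood ratio by an exponential variable of rate $\alpha/4$. Thus $c\ge\alpha/4$ and $\mathbb ET\le2$.

If $\alpha<2$, then $1\le G\le e^{3/2}<5$, so $\alpha/5\le c\le\alpha$. Integration by parts gives
$$\alpha\,\mathbb ET=1+\mathbb E\Big[T\,\frac{G'(T)}{G(T)}\Big]\le1+\frac{15\alpha}2\int_0^\infty te^{-t}dt\le1+8\alpha.$$

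For the remaining assertions, $e^{-\kappa X}$ has the law of a product $Y_1Y_2$ of independent $\mathrm{Beta}(\alpha,1)$ and $\mathrm{Beta}(\alpha+1,N)$ variables. These satisfy
$$-\mathbb E\ln Y_1=\frac1\alpha,\qquad\mathbb EY_1^{1/2}=\frac\alpha{\alpha+1/2},\qquad\mathbb EY_2\le2e^{-\kappa x_1}.$$
Apply Jensen's inequality to $\ln Y_2$ and to $Y_2^{1/2}$. ∎

### A.4 Proofs of Corollaries 2 and 3

If $\varepsilon\ge p/2$, then $F\le2/p$ and all terms in the formula of Corollary 2 are $O_p(1)$. Otherwise $\alpha=N\varepsilon/\theta<N$, and
$$F=\frac\lambda{N\varepsilon}+\frac1\kappa\sum_{j=1}^{N-1}\frac{1-j/N}{\alpha+j}=\frac\lambda{N\varepsilon}+\frac1\kappa\Big(\ln\frac{N+\alpha}{1+\alpha}+O(1)\Big).$$
The logarithm equals $\ln\min\{N,1/\varepsilon\}+O_p(1)$. Also, $1/\kappa=1/\ln\frac1{1-p}+O_p(\varepsilon)$. Since $\varepsilon\ln(1/\varepsilon)$ is bounded, Theorem 1 gives the formula for $\mathbb E\mathbf V_1$.

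Summing (3) over $i$ gives
$$0\le\mathbb E\max_nQ_n-\mathbb E\mathbf V_1=\frac{\lambda-\varepsilon\,\mathbb E\mathbf V_1}p\le\frac1p,$$
which proves the formula for the longest queue.

With $\beta=1/(N\varepsilon)$,
$$\mathbb E\mathbf V_1-\log_{\frac1{1-p}}\frac1\varepsilon=\beta-\big(\log_{\frac1{1-p}}\beta\big)^++O_p(1).$$
This is $o(\ln(1/\varepsilon))$ if and only if $\beta$ is, which completes Corollary 2.

For Corollary 3, multiply (4) by $\varepsilon$ and apply bounded convergence to the resulting Riemann sum. When $c$ is finite, $L\to1$. When $c=\infty$, it suffices that $L\le1$. ∎
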